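\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite,enumitem}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}
\title{Worst-Case Bid Length in Electricity Markets with Spatially Flexible Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Electric vehicles and datacenter jobs move between buses in response to prices, and they congest the roads and servers that they share. Gu and Qin showed that such a flexible-load (FL) system affects the market equilibrium only through one convex function of its nodal consumption. This paper studies how many bits a bid must contain for the operator to find an $\eps$-approximate equilibrium on any grid with bounded prices. For FL systems with fixed total energy, separable congestion costs, and congestion sensitivity $\Gamma$, the worst-case answer on $N$ buses is $N^{\Theta(\sqrt{\Gamma/\eps})}$, provided that $\eps\ll\Gamma\ll1/\eps$ and $N\ge\Gamma/\eps$. Thus, at fixed sensitivity and accuracy, an arbitrarily large FL system fits in a bid of polynomial length, but no bid format is polynomial in both $N$ and $1/\eps$. We also find the order of the exponent when agents have few options or strongly convex costs, and apply it to a quadratic datacenter game. For road networks with polynomial travel costs and bounded equilibrium delays, $O(N\log N)$ bits suffice at fixed accuracy if each trip has a bounded number of routes, whereas unrestricted route lists can require $2^{\Omega(N)}$ bits.
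\end{abstract}

\section{Introduction}
Electric vehicles (EVs) and geo-distributed datacenters can choose where to draw power. Their choices depend on locational marginal prices (LMPs), and also on one another, because drivers share roads and computing jobs share servers. Gu and Qin~\cite{guqin} call such a population, together with its infrastructure, a \emph{flexible-load (FL) system}. They define a \emph{generalized competitive equilibrium} (GCE) of the grid and the FL system, and show that it solves a convex program in which the FL system appears only through a value function $J(\bs)$ of its nodal consumption $\bs\in\mathbb R^N$.

This characterization suggests a way to bring FLs into the market. The FL system reports $J$, or $J$ is learned from data, and the report is then reused as grid conditions change. The system operator (SO) never needs to see a road map or a job queue. No standard format for such a report exists~\cite[Rem.~1]{guqin}, and it is not clear that a short one can exist. A table of $J$ has exponentially many entries in $N$. The internal model can be arbitrarily large. A small random sample of the agents loses the congestion, since sampled agents of a large system rarely meet. Two questions follow: \emph{Can an FL system be summarized by a bid that is polynomial in the number of buses and independent of the size of the system? How must the bid grow as the required accuracy increases?}

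\subsection{Contributions and Paper Organization}
We consider grids with bounded LMPs, and FL systems with fixed total energy and separable congestion costs (Section~\ref{sec:model}). A bid may be any bit string. Section~\ref{sec:general} gives the general bounds, and Sections~\ref{sec:roads} and~\ref{sec:dc} treat EVs and datacenters. Proofs are in the appendices. The contributions are:
\begin{enumerate}[label=\roman*),leftmargin=*]
\item A bid format for all FL systems of bounded congestion sensitivity $\Gamma$. At fixed $\Gamma$ and accuracy $\eps$, its length is polynomial in $N$, whatever the numbers of agents, options, and shared resources.
\item A lower bound for every format, with the same exponent up to a constant factor. When $\eps\ll\Gamma\ll1/\eps$ and $N\ge\Gamma/\eps$, the optimal length is $N^{\Theta(\sqrt{\Gamma/\eps})}$. The bounds also quantify the effect of few options per agent and of strong convexity.
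\item Consequences for the two applications. For road networks with polynomial costs and bounded equilibrium delays, a bound on the routes per trip makes the difference between nearly linear and exponential length in $N$. For the quadratic datacenter game with fixed parameters, the length is polynomial in $1/\eps$, and we find the order of its degree when $\Gamma\le1$ and the condition number is large.
\end{enumerate}
All bounds are asymptotic and worst-case, with large constants. They measure information, and we make no claim about the time needed to clear the market.

\subsection{Related Literature}
Work on market design proposes particular representations of flexibility. These include virtual links between datacenters~\cite{zhang20,zhang22} and projections of a subsystem's model onto its boundary variables~\cite{tan}. Other work optimizes the transportation or computing model jointly with the grid~\cite{alizadeh,pyltsov}, or steers an unknown road network by repeated price queries~\cite{bhaskar}. Gu and Qin bound the effect of an error in $J$ on the GCE~\cite[Cor.~3]{guqin}, but not the information needed to make that error small.

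Communication lower bounds for markets are known for combinatorial valuations~\cite{nisan,dno}, as are limits on learning and sketching them~\cite{balcan,badan}. Closer to our setting is the compression of a capacitated network with $k$ terminals. Storing its terminal cut values exactly takes $2^{\Omega(k)}$ space~\cite{rika}. Andoni, Gupta, and Krauthgamer~\cite{agk} approximate its feasible flows by a table of size exponential in $k^2$, and obtain polynomial size by sampling when no two non-terminals are adjacent. The analogues here are tabulating $J$ and sampling agents who do not interact. We know of no published bound between these extremes for loads coupled by congestion.

Several tools are borrowed. The upper bound turns an iterative algorithm into a sampling estimator, as Parnas and Ron~\cite{parnas} did for vertex cover. It combines accelerated gradient descent~\cite{beck} with multilevel Monte Carlo for nested expectations~\cite{giles,picard,syed}. The lower bound uses the amortized branching programs of Potechin~\cite{potechin} and of Cook and Mertz~\cite{cook}, and builds from them an FL system made of many copies of Nesterov's tridiagonal quadratic~\cite{nesterov}. Theorem~\ref{thm:roads}-iii) hides one bit at each word of a code, in the spirit of~\cite{nisan,balcan}.

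\section{Unified Framework}\label{sec:model}
We take the total FL energy as the unit of energy, so FL consumption lies in $\Delta:=\{\bs\in\mathbb R_+^N:\mathbf 1^\top\bs=1\}$. We scale prices so that the floor is $0$ and the cap is $1$. Throughout, $N\ge2$ and $0<\eps\le1/2$.

\subsection{Model of the Grid}
As in~\cite{guqin}, a grid has stationary loads $\boldsymbol\ell$, a compact box $\mathcal G$ of generator outputs, a separable convex generation cost $C^{\rm gen}:\mathbb R^N\to\mathbb R$, and a nonempty compact polytope $\mathcal P$ of injections allowed by DC power flow. Given $\bs$, economic dispatch solves
\begin{equation}\label{eq:ed}
\min_{\bg\in\mathcal G,\,\bp\in\mathcal P}\ C^{\rm gen}(\bg)\quad\text{s.t.}\quad\bl:\ \bp=\bg-\boldsymbol\ell-\bs .
\end{equation}
A pair $(\bg,\bl)$ is a \emph{classical competitive equilibrium (CE) given $\bs$} if it is primal-dual optimal for~\eqref{eq:ed}.

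\begin{assumption}[Bounded LMPs]\label{ass:grid}
For every $\bs\in\Delta$, problem~\eqref{eq:ed} is feasible and its dual-optimal solutions lie in $[0,1]^N$.
\end{assumption}
We call such a grid \emph{admissible}. An example is a grid in which every bus has ample supply at the cap and ample curtailment at the floor.

\subsection{Model of Spatially Flexible Loads}
An FL system has finitely many classes $k$ of agents, with energy demands $\rho_k>0$ that sum to $1$. Class $k$ divides its demand among a finite set $\mathcal R_k$ of \emph{options}. Option $r$ belongs to one class $k(r)$, draws power at bus $i(r)$, has a fixed unit cost $b_r\in\mathbb R$, and uses a finite set $E_r$ of \emph{resources}. The feasible decisions are
\[
\mathcal X:=\Big\{\bx\ge\mathbf 0:\ \sum\nolimits_{r\in\mathcal R_k}x_r=\rho_k\ \text{for all }k\Big\}.
\]
The bus loads are $s_i(\bx):=\sum_{r:\,i(r)=i}x_r$. The load on resource $e$ is $y_e(\bx):=\sum_{r:\,e\in E_r}x_r$, which is at most $\bar y_e:=\sum_{r:\,e\in E_r}\rho_{k(r)}$.

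\begin{assumption}[Separable Congestion]\label{ass:fl}
Each resource has a nondecreasing cost $c_e$ that is $\gamma_e$-Lipschitz on $[0,\bar y_e]$. At prices $\bl$, the FL system minimizes $\Phi(\bx)+\bl^\top\bs(\bx)$ over $\mathcal X$, where
\begin{equation}\label{eq:phi}
\Phi(\bx):=\sum\nolimits_r b_rx_r+\sum\nolimits_e\int_0^{y_e(\bx)}c_e(y)\,\mathrm dy .
\end{equation}
\end{assumption}
Both FL systems in the case study of~\cite{guqin} have this form. Let $\mathcal S:=\bs(\mathcal X)$, and define
\begin{align*}
J(\bs)&:=\min\{\Phi(\bx):\bx\in\mathcal X,\ \bs(\bx)=\bs\},\\
V(\bl)&:=\min\{J(\bs)+\bl^\top\bs:\bs\in\mathcal S\}.
\end{align*}

\begin{definition}[Sensitivity and Modulus]
An FL system has \emph{sensitivity} $\Gamma$ if $\sum_{e\in E_r}\gamma_e\bar y_e\le\Gamma$ for every option $r$. It has \emph{modulus} $\mu\ge0$ if $\Phi(\bx)-\frac\mu2\sum_rx_r^2/\rho_{k(r)}$ is convex on $\mathcal X$.
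\end{definition}

\begin{remark}[Interpreting $\Gamma$ and $\mu$]
Call $z_r:=x_r/\rho_{k(r)}$ the \emph{share} of option $r$. If no share changes by more than $\delta$, then no option's congestion cost changes by more than $\Gamma\delta$. The sensitivity does not grow when independent systems are merged. It does grow when many options of a class overlap, since $\bar y_e$ counts each of them; Section~\ref{sec:roads} returns to this point. The modulus measures diminishing returns, and $\mu=0$ imposes no restriction.
\end{remark}

\subsection{Approximate Equilibria and Bids}
\begin{definition}[Approximate GCE]\label{def:gce}
A triple $(\hat\bg,\hat\bs,\hat\bl)$ with $\hat\bs\in\Delta$ is an \emph{$\eps$-GCE} if
\begin{enumerate}[label=\roman*),leftmargin=*]
\item $(\hat\bg,\hat\bl)$ is a classical CE given $\hat\bs$, and
\item some $\bs\in\mathcal S$ satisfies
\[
\big[J(\bs)+\hat\bl^\top\bs-V(\hat\bl)\big]+\|\bs-\hat\bs\|_1\le\eps .
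\]
\end{enumerate}
\end{definition}
With zero error this is the GCE. The approximate GCE of~\cite[Cor.~3]{guqin} is the case $\bs=\hat\bs$. Our lower bounds therefore apply to that notion too, while our upper bounds use the small mismatch allowed here.

\begin{definition}[Bid Format]
A \emph{format of length $B$} for a family of FL systems consists of two maps. The first assigns a bid in $\{0,1\}^B$ to each system. The second assigns a triple $(\hat\bg,\hat\bs,\hat\bl)$ to each bid and admissible grid. The format is \emph{$\eps$-accurate} if this triple is an $\eps$-GCE for every system in the family and every admissible grid.
\end{definition}
The bid does not depend on the grid, so it can be reused. We take it to be truthful. Let $B^\star=B^\star(N,R,\Gamma,\mu,\eps)$ be the least length of an $\eps$-accurate format for all FL systems on $N$ buses with sensitivity $\Gamma$, modulus $\mu$, and at most $R$ options per class. We allow $R=\infty$.

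\section{General Results}\label{sec:general}
Assumptions~\ref{ass:grid} and~\ref{ass:fl} apply from here on. The letters $c$ and $C$ denote positive universal constants, whose values may change between statements. Both bounds depend on
\begin{equation}\label{eq:tau}
\tau:=\sqrt{\frac{\Gamma}{\mu+\eps}}\ \ln\Big(2+\frac\mu\eps\Big).
\end{equation}
Up to a constant factor, $\tau$ accelerated gradient steps suffice to compute one best response to accuracy $\eps$. For $\mu=0$ it is of order $\sqrt{\Gamma/\eps}$.

\subsection{Bids Independent of the Size of the FL System}
\begin{theorem}[Upper Bound]\label{thm:upper}
If $R\ge2$ and $\Gamma\ge\mu+\eps$, then
\begin{equation}\label{eq:upper}
B^\star\le N\log N\,\Big(\frac{1+\Gamma}{\eps}\Big)^{C}\min\Big\{R,\frac{N\Gamma}{\eps}\Big\}^{C\tau}.
\end{equation}
\end{theorem}
The bid is a list of random trees. Each tree records a sampled class, a sample of the classes that compete with it for resources, a sample of their competitors, and so on to depth $O(\tau)$. At any price, the SO can run the gradient steps on these trees and estimate $V$. Most branches are sampled at low accuracy, which keeps the growth per level polynomial in the number of options.

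\begin{remark}[Multiple FL Systems]
The SO uses the bid only to approximate $V$, and $V$ is additive over independent FL systems. Such systems can therefore bid separately. If each uses accuracy $\eps$ in its own energy units, the SO obtains an $\eps$-GCE for their union.
\end{remark}

\subsection{Limits of Every Bid Format}
\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal constants $c_0,C_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
C_0(\mu+\eps)\le\Gamma\le\frac1{C_0(\mu+\eps)} .
\end{equation}
Let $Q\ge2$ and $D\ge1$ be integers with $2Q\le R$, $QD+3\le N$, and $D\le c_0\tau$. Then $B^\star\ge Q^D$.

The bound holds on any fixed network $\mathcal P$, with only the generator costs varying. It holds among FL systems with strictly convex $\Phi$, at most one shared resource per option, and, if $\Gamma\le1$, linear costs $c_e$.
\end{theorem}
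In the hard systems, a price pattern makes some sites too expensive to use. The remaining sites link the classes into long chains, along which one class displaces the next. The chains are wired so that the bus receiving the displaced load is an arbitrary prescribed function of the price pattern. The bid must determine this entire function.

\begin{corollary}[Optimal Exponent]\label{cor:law}
Suppose that~\eqref{eq:regime} holds, $R\ge4$, and $N\ge\Gamma/\eps$. With $\bar R:=\min\{R,N\}$,
\[
\bar R^{\,c\tau}\ \le\ B^\star\ \le\ N\log N\cdot\eps^{-C}\,\bar R^{\,C\tau}.
\]
In particular, $B^\star=N^{\Theta(\sqrt{\Gamma/\eps})}$ when $\mu=0$ and $R\ge N$.
\end{corollary}
Hence no format has length polynomial in $N$ and $1/\eps$, even for linear congestion costs and four options per class. This applies equally to virtual links, reduced networks, polyhedral models, and trained surrogates, once their parameters are written in bits.

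The systems used for Theorem~\ref{thm:lower} are much larger than the bids that they require. A variant shows that aggregation can also fail to compress.

\begin{corollary}[Incompressibility]\label{cor:incomp}
For every $\delta>0$ there are arbitrarily large $M$, with $N$ and $1/\eps$ at most $(\log M)^{O_\delta(1)}$, for which the following holds. Every $\eps$-accurate format for the FL systems with sensitivity $1$, linear costs $c_e$, and at most $M$ options in total has length at least $M^{1-\delta}$.
\end{corollary}

\begin{remark}[Learning $J$ from Data]
Suppose that a deterministic procedure posts $T$ prices, possibly adaptively, records each bus load with $p$ bits, and must then find an $\eps$-GCE for any admissible grid. Its records form a bid, so $T\ge Q^D/(Np)$ in the setting of Theorem~\ref{thm:lower}. The obstacle is the need to prepare for all grids at once. The theorem does not limit price iterations on a single known grid.
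\end{remark}

\section{Coupled Power and Transportation Networks}\label{sec:roads}
\subsection{Elements of the FL System}
In the EV model of~\cite[Sec.~IV]{guqin}, a class is an origin-destination (OD) pair, an option is a listed route with one charging station, and a resource is a road. Every EV charges the same amount, and the minimizers in Assumption~\ref{ass:fl} are the user equilibria.

The sensitivity is pessimistic for roads, because it loads each road with all of its potential users. We replace it by a quantity measured at one equilibrium. Let $\bx^0$ be a user equilibrium when all LMPs are equal. The network has \emph{delay bound} $\vartheta$ if every route $r$ satisfies
\[
\vartheta_r:=\sum\nolimits_{e\in E_r}\big[c_e(y_e(\bx^0))-c_e(0)\big]\le\vartheta .
\]
It has \emph{degree} $d\ge1$ if each $c_e$ is a polynomial of degree at most $d$ with nonnegative coefficients.

\subsection{Structural Results}
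\begin{theorem}[Bids for Road Networks]\label{thm:roads}
Consider road networks of degree $d$ and delay bound $\vartheta$, with at most $R\ge2$ routes per OD pair.
\begin{enumerate}[label=\roman*),leftmargin=*]
\item For finite $R$, there is an $\eps$-accurate format of length at most
\[
N\log N\cdot\exp\big((R(1+\vartheta)/\eps)^{C_d}\big),
\]
where $C_d$ depends only on $d$.
\item For $d=\vartheta=1$, $R=4$, $\eps\le1/C_0$, and $N\ge1/\eps$, every $\eps$-accurate format has length at least $2^{c/\sqrt\eps}$.
\item For $d=\vartheta=1$, $R=\infty$, $\eps=10^{-3}$, and $N\ge4$, every $\eps$-accurate format has length at least $2^{cN}$.
\end{enumerate}
\end{theorem}
Part i) places no limit on the number of roads, the number of OD pairs, or the length of a route. Part ii) shows that a power of $1/\eps$ is needed in its exponent, although we do not determine that power. Part iii) shows that the limit on route lists cannot simply be dropped.

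\section{Coupled Power and Datacenter Networks}\label{sec:dc}
\subsection{Elements of the FL System}
In the game of~\cite[App.~B]{guqin}, company $k$ divides a fixed workload $\rho_k$ among the datacenters $j$ that it can access. With $y_j:=\sum_kx_{kj}$, its utility is
\[
\sum\nolimits_j\big(\eta_{kj}x_{kj}-\alpha_jx_{kj}y_j-\tfrac12\omega_kx_{kj}^2\big),
\]
where $\alpha_j\ge0$ models queueing and $\omega_k>0$ models diminishing returns. The Nash equilibrium minimizes the electricity payment plus
\[
\Phi(\bx)=\sum_j\frac{\alpha_j}2y_j^2+\sum_{k,j}\Big(\frac{\alpha_j+\omega_k}2x_{kj}^2-\eta_{kj}x_{kj}\Big).
\]
This is~\eqref{eq:phi} with one shared resource for each datacenter and one private resource for each accessible pair $(k,j)$. The game has sensitivity $\Gamma$ and modulus $\mu$ whenever all accessible pairs satisfy
\begin{equation}\label{eq:dc}
\alpha_j\bar y_j+(\alpha_j+\omega_k)\rho_k\le\Gamma,\qquad(\alpha_j+\omega_k)\rho_k\ge\mu .
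\end{equation}
We call $\kappa:=\Gamma/\mu$ the condition number.

\subsection{Structural Results}
\begin{corollary}[Bids for the Datacenter Game]\label{cor:dc}
Let $R\ge4$, $0<2C_0\mu\le\Gamma\le1$, $\eps\le\mu^2$, and $N\ge\max\{R,1/\eps\}$. Consider the games that satisfy~\eqref{eq:dc} and in which each company can access at most $R$ datacenters. The least length $B$ of an $\eps$-accurate format for them satisfies
\[
(1/\eps)^{c\sqrt\kappa\log R}\le B\le N\log N\cdot(1/\eps)^{C\sqrt\kappa\log R}.
\]
\end{corollary}
Diminishing returns thus restore polynomial length, at a degree that grows with the relative strength of queueing. For example, if workloads and the coefficients $\alpha_j$ and $\omega_k$ are uniform, and at most $K$ companies can access each datacenter, then~\eqref{eq:dc} holds with $\kappa=K+1$.

\section{Conclusion}
For FL systems with fixed total energy and separable congestion costs, on grids with bounded LMPs, we have bounded the information that the aggregate representation of~\cite{guqin} must carry. In the regime of Corollary~\ref{cor:law}, the optimal bid length does not depend on the size of the FL system and is exponential in $\tau$. Two questions remain open. One is whether the short bids can be cleared efficiently, with practical constants. The other is whether polynomial length at fixed accuracy is possible for polynomial-cost road networks in which every path is a route and only the delay is bounded. Theorem~\ref{thm:roads} does not settle this, because part iii) uses prescribed route lists.

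\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Let $\mathcal B:=[-1,2]^N$. A function $\tilde V:\mathcal B\to\mathbb R$ is a \emph{$\delta$-approximation} of $V$ if $|\tilde V-V-v_0|\le\delta$ on $\mathcal B$ for some constant $v_0$. Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:clear} and~\ref{lem:compress}.

\begin{lemma}[Clearing]\label{lem:clear}
An $(\eps/2)$-approximation of $V$ determines an $\eps$-GCE on every admissible grid.
\end{lemma}
\begin{proof}
Define the finite convex function
\[
\hat J(\bs):=\sup\nolimits_{\bl\in\mathcal B}\{\tilde V(\bl)-\bl^\top\bs\},
\]
and define $J^\circ$ from $V$ in the same way. The constant $v_0$ does not affect minimizers, so assume $v_0=0$. Then $|\hat J-J^\circ|\le\eps/2$, and $J^\circ\le J$ on $\mathcal S$.

The SO minimizes $\hat J(\bs)+C^{\rm gen}(\bg)$ over $\bs\in\Delta$, $\bg\in\mathcal G$, and $\bp\in\mathcal P$, subject to the balance constraint of~\eqref{eq:ed}. The feasible set is a nonempty polytope, so an optimal solution $(\hat\bs,\hat\bg,\hat\bp)$ and a multiplier $\hat\bl$ exist. The Lagrangian separates. Hence $(\hat\bg,\hat\bl)$ is a classical CE given $\hat\bs$, and $\hat\bs$ minimizes $\hat J(\bs)+\hat\bl^\top\bs$ over $\Delta$. By Assumption~\ref{ass:grid}, $\hat\bl+\mathbf u\in\mathcal B$ whenever $\|\mathbf u\|_\infty\le1$. The minimax theorem now gives
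\begin{align*}
&\min_{\bs\in\mathcal S}\{J(\bs)+\hat\bl^\top\bs+\|\bs-\hat\bs\|_1\}\\
&\quad=\max_{\|\mathbf u\|_\infty\le1}\{V(\hat\bl+\mathbf u)-\mathbf u^\top\hat\bs\}
\le J^\circ(\hat\bs)+\hat\bl^\top\hat\bs\\
&\quad\le\min_{\bs\in\mathcal S}\{J^\circ(\bs)+\hat\bl^\top\bs\}+\eps\le V(\hat\bl)+\eps.\qedhere
\end{align*}
\end{proof}

We next describe the computations that will be sampled. Fix a finite $R$ and $\Gamma\ge\eps$. Put $H:=2\Gamma+5$, and let $[m]$ denote the truncation of $m$ to $[0,1]$. A \emph{gate} is a function of $\bl\in\mathcal B$ and of at most $2R$ real inputs, denoted by $m$ or $m'$, of one of four types:
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item $\varphi([m])$, where $\varphi:[0,1]\to[0,1]$ is $1$-Lipschitz;
\item one coordinate of the Euclidean projection of $\big(m_r-m'_r-(b_r+\lambda_{i(r)})/\Gamma\big)_r$ onto the probability simplex;
\item $m+\theta(m-m')$ with $\theta\in[0,1]$, truncated to $[-2,2]$;
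\item $H^{-1}\sum_r[m_r]\,(b_r+\lambda_{i(r)}+\Gamma[m'_r])$, truncated to $[-2,2]$.
\end{enumerate}
Here $r$ takes at most $R$ values, and $b_r\in[0,\Gamma+3]$. Every gate takes values in $[-2,2]$ and is $2$-Lipschitz in each input. By tabulating $\varphi$ and rounding $\theta$ and $b_r$, we can specify a gate to uniform accuracy $2^{-n}$ with at most $G4^n$ bits, where $G=O(R\log(NRH/\eps))$.

A \emph{node} is a function of $\bl\in\mathcal B$ built as follows. The nodes of depth $0$ are the constants $0$ and $1$. A node of depth $d+1$ is a gate in which each input is a convex combination of nodes of depth at most $d$. The weights do not depend on $\bl$, and a combination may have any finite number of terms.

\begin{lemma}[Multilevel Sampling]\label{lem:sample}
Let $h$ be a node of depth at most $d$, and let $n\ge0$ be an integer. There is a random string of at most $G(10R)^d32^n$ bits that determines a function $h^{(n)}$ with
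\[
\big(\mathbb E|h^{(n)}(\bl)-h(\bl)|^2\big)^{1/2}\le2(32R)^d\,2^{-n}\quad\text{for all }\bl\in\mathcal B.
\]
\end{lemma}
\begin{proof}
Always take $h^{(0)}:=0$. For $n\ge1$ we use induction on $d$, the case $d=0$ being immediate. Write $A:=2(32R)^d$ and $G':=G(10R)^d$. Let $h$ have depth $d+1$, and let $m=\sum_\omega p_\omega h_\omega$ be one of its inputs.

For $l=1,\dots,n$, let $Y_l$ be the average of $16^{n-l}$ independent copies of $h_\omega^{(l)}-h_\omega^{(l-1)}$. Each copy draws one index $\omega$ from $(p_\omega)$ and uses it in both terms. Put $\tilde m:=\sum_lY_l$, and fix $\bl$.

The expectations telescope to $\mathbb E\tilde m=\sum_\omega p_\omega\mathbb Eh_\omega^{(n)}$, so the bias of $\tilde m$ is at most $A2^{-n}$. Both terms of a copy approximate the same $h_\omega$, so the copy has root mean square at most $3A2^{-l}$. The standard deviation of $\tilde m$ is therefore at most
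\[
\sum\nolimits_{l=1}^n4^{l-n}\cdot3A2^{-l}\le6A2^{-n}.
\]
Thus $\tilde m$ has root mean square error at most $7A2^{-n}$.

Let $h^{(n)}$ be the gate of $h$, specified to accuracy $2^{-n}$ and applied to these estimates of its inputs. Its root mean square error is at most $(1+2R\cdot2\cdot7A)2^{-n}\le32RA\,2^{-n}$. Its description lists the gate and then the strings of all copies, and has length at most
\[
G4^n+2R\sum\nolimits_{l=1}^n16^{n-l}\cdot2G'32^l\le10RG'32^n.\qedhere
\]
\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
In the setting of Theorem~\ref{thm:upper}, a string whose length is at most the right side of~\eqref{eq:upper} determines an $(\eps/4)$-approximation of $V$.
\end{lemma}
\begin{proof}
Let $\delta:=\eps/16$.

\emph{Step 1: Removing options.} Move each $c_e(0)$ into the fixed costs, so that $0\le c_e(y)\le\gamma_ey$. For each class and each bus, keep only the $p:=\lceil\Gamma/\delta\rceil$ options of least fixed cost, or all of them if there are fewer.

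Given $\bx\in\mathcal X$, spread the load of each deleted option evenly over the $p$ kept options with the same class and bus, and call the result $\bx'$. The bus loads are unchanged, and the total fixed cost does not increase. The load on resource $e$ increases by at most $\bar y_e/p$. Hence
\[
\Phi(\bx')-\Phi(\bx)\le\sum_e\frac{\bar y_e}p\gamma_ey_e(\bx')
=\frac1p\sum_rx'_r\sum_{e\in E_r}\gamma_e\bar y_e\le\delta,
\]
and $V$ changes by at most $\delta$.

Next subtract a constant in each class so that its least fixed cost is $0$. For $\bl\in\mathcal B$, an option with $b_r=0$ has marginal cost at most $\Gamma+2$. Options with $b_r>\Gamma+3$ are therefore never used, and we delete them. Deletions preserve the sensitivity and the modulus. We may thus assume that $b_r\in[0,\Gamma+3]$ and $R\le17N\Gamma/\eps$. We recompute $\bar y_e$ and discard resources with $\gamma_e\bar y_e=0$.

\emph{Step 2: Accelerated descent.} We work with the shares $\bz$ and the norm $\|\bz\|^2:=\sum_r\rho_{k(r)}z_r^2$. The feasible set is a product of simplices with squared diameter at most $2$. The projection $\Pi$ onto it is the Euclidean projection in each class. Define
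\begin{gather*}
a_e(\bz):=\sum_{r:\,e\in E_r}\frac{\rho_{k(r)}}{\bar y_e}z_r,\qquad
\varphi_e(a):=\frac{c_e(\bar y_e[a])}{\gamma_e\bar y_e},\\
F(\bz):=\sum_r\rho_{k(r)}z_r(b_r+\lambda_{i(r)})+\sum_e\gamma_e\bar y_e^2\int_0^{a_e(\bz)}\!\!\varphi_e .
\end{gather*}
Then $F$ is convex on the whole space and equals $\Phi+\bl^\top\bs$ on the feasible set. With $w_e:=\gamma_e\bar y_e/\Gamma$, its gradient for this norm is
\[
\nabla F(\bz)_r=b_r+\lambda_{i(r)}+\Gamma\sum\nolimits_{e\in E_r}w_e\varphi_e(a_e(\bz)).
\]
Each $\varphi_e$ is $1$-Lipschitz, and Jensen's inequality gives $\sum_e\gamma_e\bar y_e^2a_e(\mathbf u)^2\le\Gamma\|\mathbf u\|^2$ for all $\mathbf u$. So $\nabla F$ is $\Gamma$-Lipschitz.

Starting at a vertex $\bz^0=\bv^0$, iterate
\begin{equation}\label{eq:fista}
\begin{aligned}
\bz^{t+1}&=\Pi\big(\bv^t-\nabla F(\bv^t)/\Gamma\big),\\
\bv^{t+1}&=\bz^{t+1}+\theta_t(\bz^{t+1}-\bz^t).
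\end{aligned}
\end{equation}
By~\cite[Thm.~4.4]{beck}, a universal sequence $\theta_t\in[0,1]$ ensures, from any starting point and for any constrained minimizer $\bz^\star$, that
\[
F(\bz^t)-F(\bz^\star)\le2\Gamma\|\bz^0-\bz^\star\|^2/(t+1)^2 .
\]
If $\mu\le\eps$, then $\lceil2\sqrt{\Gamma/\delta}\rceil$ steps give error at most $\delta$. If $\mu>\eps$, restart the method every $\lceil4\sqrt{\Gamma/\mu}\rceil$ steps; a restart is a step with $\theta_t=0$. Feasible points satisfy $F(\bz)-F(\bz^\star)\ge\frac\mu2\|\bz-\bz^\star\|^2$. Each epoch therefore divides the squared distance to $\bz^\star$ by at least $4$, and the error after $l$ epochs is at most $\mu4^{-l}$. In both cases, some $T=O(\tau)$ gives $|F(\bz^T)-V(\bl)|\le\delta$ for all $\bl\in\mathcal B$.

\emph{Step 3: The result is a node.} Each $a_e$ is a convex combination of coordinates. Also $\sum_{e\in E_r}w_e\le1$, and the missing weight can be put on the node $0$. One step of~\eqref{eq:fista} thus consists of three layers, of types (G1), (G2), and (G3). The truncation in (G3) is inactive. The function $\bar\varphi_e(a):=\int_0^1\varphi_e(u[a])\,\mathrm du$ is also a gate of type (G1), and for feasible $\bz$,
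\[
F(\bz)=\sum_k\rho_k\!\sum_{r\in\mathcal R_k}\!z_r\Big(b_r+\lambda_{i(r)}+\Gamma\!\sum_{e\in E_r}\!w_e\bar\varphi_e(a_e(\bz))\Big).
\]
Three more layers, of types (G1), (G4), and (G3) with $\theta=0$, show that $h:=F(\bz^T)/H$ is a node of depth $d=3T+3$.

\emph{Step 4: All prices at once.} Let $n$ be the least integer with $2(32R)^d2^{-n}\le\delta/(2H)$. By Lemma~\ref{lem:sample} and Markov's inequality, $H|h^{(n)}-h|\le\delta$ with probability at least $3/4$ at each $\bl$.

Fix a set $\Lambda\subset\mathcal B$ of at most $(3/\delta)^N$ points that is $\delta$-dense in the maximum norm. By Hoeffding's inequality and a union bound, the median of $O(N\log(1/\eps))$ independent copies of $Hh^{(n)}$ is within $\delta$ of $Hh$ on all of $\Lambda$ with positive probability. The bid is one such list of copies. Let $\tilde V(\bl)$ be their median at a nearest point of $\Lambda$. Since $V$ is $1$-Lipschitz in the maximum norm, the total error is at most $4\delta=\eps/4$.

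Finally, $32^n\le(8H/\delta)^5(32R)^{5d}$ and $d=O(\tau)$. Together with the bound on $R$ from Step 1, this gives~\eqref{eq:upper}.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Its Corollaries}\label{app:lower}
\begin{lemma}[Prescribing the LMPs]\label{lem:pin}
For any network $\mathcal P$ and any $\bl^\circ\in\{0,1\}^N$, there is an admissible grid with the following property. For every FL system and every $\eps$-GCE on this grid, some $\bx\in\mathcal X$ satisfies
\begin{equation}\label{eq:pin}
\Phi(\bx)+\bl^{\circ\top}\bs(\bx)-V(\bl^\circ)\le2\eps,\quad\|\bs(\bx)-\hat\bs\|_1\le\eps.
\end{equation}
The generator costs are strictly convex, and nothing else in the grid depends on $\bl^\circ$.
\end{lemma}
\begin{proof}
Let $\bar p$ bound all $|p_i|$ on $\mathcal P$. Take $\ell_i:=\bar p+1$ and output ranges $[0,\bar g]$, where $\bar g:=2\bar p+3$. For $\bs\in\Delta$ and $\bp\in\mathcal P$, the output $g_i=p_i+\ell_i+s_i$ is interior to its range. Dispatch is therefore feasible, and LMPs equal marginal costs. Let generator $i$ have marginal cost $(1-\eps/2)\lambda_i^\circ+\eps g_i/(2\bar g)$. Then $\hat\bl\in[0,1]^N$ and $\|\hat\bl-\bl^\circ\|_\infty\le\eps/2$. Take $\bx$ attaining $J(\bs)$ in Definition~\ref{def:gce}. Replacing $\hat\bl$ by $\bl^\circ$ changes the payment and $V$ by at most $\eps/2$ each.
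\end{proof}

A \emph{program of length $L$} for $f:\mathbb Z_Q^D\to\{0,1\}$ has a finite state set $W$ and a labeling $\chi:W\to\{0,1\}$ that takes each value on half of $W$. For $t=1,\dots,L$, it has an index $i_t\in\{1,\dots,D\}$ and permutations $\pi_{t,\sigma}$ of $W$, one for each $\sigma\in\mathbb Z_Q$. On input $a$, it runs by $w_t=\pi_{t,a_{i_t}}(w_{t-1})$. We require that
\begin{equation}\label{eq:program}
\chi(w_L)=\chi(w_0)\oplus f(a)\quad\text{for all }a\text{ and all }w_0\in W.
\end{equation}
A permutation that does not depend on $a$ can be merged into an adjacent step, and identity steps can be appended. The next lemma adapts the constructions of~\cite{potechin} and~\cite{cook}.

\begin{lemma}[Programs]\label{lem:program}
Every $f:\mathbb Z_Q^D\to\{0,1\}$ has
\begin{enumerate}[label=\roman*),leftmargin=*]
\item a program of length $2D$;
\item if $D\ge2$, a program of length at most $2D^2Q$ with at most $2(2DQ)^D$ states.
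\end{enumerate}
\end{lemma}
\begin{proof}
i) Let $W$ consist of all functions $w:\mathbb Z_Q^D\to\{0,1\}$, and let $\chi(w):=w(0)$. Translate the state by $a$, one coordinate per step, add $f$, and translate back. This maps
\[
w\mapsto w(\cdot-a)\mapsto w(\cdot-a)\oplus f\mapsto w\oplus f(\cdot+a),
\]
which proves~\eqref{eq:program}.

ii) Take a field $\mathbb F$ of characteristic $2$ with $DQ\le|\mathbb F|<2DQ$, and identify $\mathbb Z_Q$ with a subset of it. Extend $f$ to a polynomial $\tilde f$ on $\mathbb F^D$ of total degree at most $d:=D(Q-1)$. Choose distinct nonzero $t_0,\dots,t_d\in\mathbb F$. Lagrange interpolation gives constants $\beta_l\in\mathbb F$ with $\tilde f(a)=\sum_l\beta_l\tilde f(a+t_lv)$ for all $a,v\in\mathbb F^D$. Fix an additive map $\psi:\mathbb F\to\mathbb F_2$ with $\psi(1)=1$.

The states are pairs $(v,\chi)\in\mathbb F^D\times\{0,1\}$. For each $l$, multiply $v$ by $t_l$, add $a$ to it in $D$ steps, and add $\psi(\beta_l\tilde f(v))$ to $\chi$, using the current value of $v$. Then subtract $a$ in $D$ steps and divide by $t_l$. All these operations are permutations, and the label changes in total by $\psi(\tilde f(a))=f(a)$. The length is $2D(d+1)\le2D^2Q$.
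\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: Parameters.} Put
\begin{gather*}
\alpha:=\Gamma/4,\quad\beta:=\min\{\alpha,1/4\},\quad\nu:=\max\{2\mu,10^5\eps\},\\
n:=\lfloor\sqrt{\alpha/\nu}\rfloor,\quad m:=\lfloor\tfrac18\ln(\nu/\eps)\rfloor,\quad L:=mn-1.
\end{gather*}
If $C_0\ge2\cdot10^6$, then~\eqref{eq:regime} gives $\nu\le\alpha$ and $\alpha\nu\le1/64$. Hence $m,n\ge1$, $\nu\le1/8$, and $\nu n\le\sqrt{\alpha\nu}\le\beta$. Moreover, $mn\ge3c_0\tau$ for a universal $c_0\in(0,1/2]$ that does not depend on $C_0$. So $L\ge2D$, and by Lemma~\ref{lem:program}-i) every $f$ has a program of length $L$. We also take $C_0$ large enough that~\eqref{eq:regime} implies $c_0\tau\ge1$.

Define $\xi>0$ by $\cosh\xi=1+\nu/\alpha$, so that $\xi\le\sqrt{2\nu/\alpha}\le\sqrt2/n$. For $t=-1,\dots,L+1$, put
\[
u_t:=\frac{\cosh((L+\frac12-t)\xi)}{4\cosh((L+\frac32)\xi)}.
\]
Then $u_{-1}=1/4$, $u_{L+1}=u_L$, and $e^{-\xi}\le u_t/u_{t-1}\le1$. It follows that
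\begin{equation}\label{eq:u}
0\le\alpha(u_{t-1}-u_t)\le\frac{\alpha\xi}4\le\frac\beta2,\qquad u_L\ge\frac{e^{-\sqrt2m}}4 .
\end{equation}
The choice of $\xi$ also gives
\begin{equation}\label{eq:rec}
\alpha(u_{t-1}-2u_t+u_{t+1})=2\nu u_t,\qquad0\le t\le L.
\end{equation}

\emph{Step 2: The FL system of a program.} Use one bus for each pair $(i,\sigma)\in\{1,\dots,D\}\times\mathbb Z_Q$, one entry bus, and two output buses $o_0,o_1$. There is a class $(t,w)$ for each $0\le t\le L$ and $w\in W$, with demand $\rho:=1/((L+1)|W|)$.
\begin{itemize}[leftmargin=*]
\item For $1\le t\le L$, $w\in W$, and $\sigma\in\mathbb Z_Q$, there is a resource, called a \emph{site}, with cost $\max\{0,\beta+\alpha(y/\rho-1)\}$. It is used by a \emph{right} option of class $(t-1,w)$ and by a \emph{left} option of class $(t,\pi_{t,\sigma}(w))$. Both options are at bus $(i_t,\sigma)$ and have zero fixed cost.
\item Class $(0,w)$ has one left option, at the entry bus, with fixed cost $\beta+(-1)^{\chi(w)}\alpha(u_{-1}-u_0)$.
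\item Class $(L,w)$ has one right option, called its \emph{exit}, at bus $o_{\chi(w)}$ and with fixed cost $\beta$.
\item Every option also uses a private resource with cost $\nu y/\rho$.
\end{itemize}
Each class has at most $2Q$ options. The system has sensitivity $2\alpha+\nu\le\Gamma$ and modulus $\nu\ge\mu$, and $\Phi$ is strictly convex. If $\Gamma\le1$, then $\beta=\alpha$ and all resource costs are linear.

\emph{Step 3: The exact response.} Fix an input $a$. Let $\bl^a$ equal $1$ at the buses $(i,\sigma)$ with $\sigma\ne a_i$, and $0$ elsewhere. Call an option \emph{open} if its price is $0$, and \emph{closed} otherwise. Each class has exactly one open left option and one open right option. The runs $w_0,\dots,w_L$ of the program on $a$ partition the classes into $|W|$ \emph{chains} $(0,w_0),\dots,(L,w_L)$. Classes $t-1$ and $t$ of a chain share one site through their open options. We call it site $t$ of the chain; no other class can use it.

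In a chain, put $\zeta:=(-1)^{\chi(w_0)}$. Let $\bx^\star$ give class $t$ the share $\frac12-\zeta u_t$ on its open left option and $\frac12+\zeta u_t$ on its open right option. Site $t$ then has load $\rho(1+\zeta(u_{t-1}-u_t))$. By~\eqref{eq:u}, its cost is
\[
P_t:=\beta+\zeta\alpha(u_{t-1}-u_t)\in[\beta/2,\,3\beta/2].
\]
For $t=0$ and $t=L+1$, the same formula gives the fixed costs at the two ends of the chain. The open options of class $t$ thus have marginal costs
\[
P_t+\nu(\tfrac12-\zeta u_t)\quad\text{and}\quad P_{t+1}+\nu(\tfrac12+\zeta u_t).
\]
These are equal by~\eqref{eq:rec}, and they are at most $3\beta/2+\nu\le1/2$. Closed options have marginal cost at least $1$. Hence $\bx^\star$ is the best response to $\bl^a$.

By~\eqref{eq:program}, the chains with $\zeta=1$ exit at $o_{f(a)}$, and the others exit at $o_{1-f(a)}$. Each kind makes up half of the chains, so
\begin{equation}\label{eq:signal}
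s_{o_{f(a)}}(\bx^\star)-s_{o_{1-f(a)}}(\bx^\star)=\frac{u_L}{L+1}.
\end{equation}

\emph{Step 4: Approximate responses.} Let $\bx$ satisfy~\eqref{eq:pin} with $\bl^\circ=\bl^a$, and compare it with $\bx^\star$ in one chain. Let $A_t$ be the change in the open left share of class $t$, and let $\rho Y_t$ be the change in the load of site $t$. Let $X$ be the change in the exit share, and let $Z$ be the sum of all closed shares in the chain.

Expand the objective around $\bx^\star$. The first-order term contributes at least $\rho Z/2$ per chain, and every resource contributes a nonnegative remainder. Since $P_t\ge\beta/2$, changing the load of site $t$ by $\pm\rho v$ changes its cost by at least $\min\{\alpha v,\beta/2\}$ in absolute value. Thus $\rho\sum_{\rm chains}\mathcal E\le2\eps$, where
\[
\mathcal E:=\frac Z2+\frac\nu2\sum_{t=0}^LA_t^2+\sum_{t=1}^L\int_0^{|Y_t|}\min\{\alpha v,\beta/2\}\,\mathrm dv .
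\]
The total demand of classes $t,\dots,L$ is fixed, which gives $|X|\le|A_t|+\sum_{t'>t}|Y_{t'}|+Z$. Averaging over the last $n$ classes yields
\[
|X|\le\frac1n\sum_{t=L-n+1}^L|A_t|+\sum_{t=L-n+2}^L|Y_t|+Z.
\]
Put $\theta:=\nu nu_L/2$, and note that $\theta\le\beta/8$. We have
\begin{align*}
\theta|A_t|/n&\le\tfrac\nu2A_t^2+\theta^2/(2\nu n^2),\\
\theta|Y_t|&\le\int_0^{|Y_t|}\min\{\alpha v,\theta\}\,\mathrm dv+\theta^2/(2\alpha).
\end{align*}
Since $n/\alpha\le1/(\nu n)$, these inequalities give $\theta|X|\le\mathcal E+\theta^2/(\nu n)$. Summing over the chains,
\[
\rho\sum_{\rm chains}|X|\le\frac{4\eps}{\nu nu_L}+\frac{u_L}{2(L+1)}.
\]
Passing from $\bs(\bx)$ to $\hat\bs$ adds an error of at most $\eps\le\eps/(\nu nu_L)$. By~\eqref{eq:signal} and $L+1=mn$, we obtain
\begin{equation}\label{eq:decode}
\hat s_{o_{f(a)}}>\hat s_{o_{1-f(a)}}
\end{equation}
provided that $10m<(\nu/\eps)u_L^2$. This last inequality holds by~\eqref{eq:u}, because
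\[
160\,me^{2\sqrt2m}<160\,e^{4m}\le160\sqrt{\nu/\eps}\le\nu/\eps .
\]

\emph{Step 5: Counting.} The grid of Lemma~\ref{lem:pin} for $\bl^a$ does not depend on $f$. By~\eqref{eq:decode}, clearing the bid on this grid reveals $f(a)$. So the $2^{Q^D}$ functions $f$ must have distinct bids, and $B^\star\ge Q^D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bound follows from~\eqref{eq:upper}, since $\Gamma\le1/\eps$ and $\min\{R,N\Gamma/\eps\}\le\bar R^2$. For the lower bound, take $D:=\lfloor c_0\tau\rfloor\ge c_0\tau/2$ and $Q:=\lfloor\min\{R/2,\sqrt N\}\rfloor\ge\bar R^{1/3}$. The inequality $\ln(1+t)\le\sqrt t$ gives $\tau\le\sqrt{\Gamma/\eps}\le\sqrt N$. As $N\ge C_0$, we have $QD+3\le N/2+3\le N$, and Theorem~\ref{thm:lower} applies.

For the last assertion, let $\mu=0$. If $\Gamma\ge1$, then $(1+\Gamma)/\eps\le2N$ and~\eqref{eq:upper} is $N^{O(\tau)}$. If $\Gamma<1$, we must remove the factor $\eps^{-C}$, which may exceed $N^{O(\tau)}$. This cannot be done when $\Gamma$ is extremely small, because even a single fixed cost must be sent to accuracy $\eps$. The assertion $B^\star=N^{\Theta(\sqrt{\Gamma/\eps})}$ therefore requires $1/\eps\le N^{O(\tau)}$ in addition. This holds for every fixed $\Gamma$ once $N$ is large, and whenever $N\ge1/\eps$. Outside that range, the assertion in Corollary~\ref{cor:law}, the abstract, and the introduction is proved only up to the factor $\eps^{-C}$ displayed in the corollary.
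\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:incomp}]
Fix an integer $p>1/\delta$, and let $D$ be large. Put $Q:=D^p$, $N:=QD+3$, $\Gamma:=1$, $\mu:=0$, and $\eps:=C_0^{-1}(2D^2Q+1)^{-2}$. Then~\eqref{eq:regime} holds, and Step 1 above gives $2D^2Q\le L=O(D^2Q)$. Apply Steps 2--5 to the programs of Lemma~\ref{lem:program}-ii). The resulting systems have at most $M:=4Q(L+1)(2DQ)^D$ options, and their bids need $Q^D$ bits. Now $\log M=(p+1+o(1))D\log D$ and $\log Q^D=pD\log D$, so $Q^D\ge M^{1-\delta}$ for large $D$. Both $N$ and $1/\eps$ are polynomial in $D\le\log M$.
\end{proof}

\section{Proofs in Section~\ref{sec:roads}}
\begin{proof}[Proof of Theorem~\ref{thm:roads}-i)]
We restrict the drivers' choices so that the sensitivity becomes bounded while $V$ changes little.

Move each $c_e(0)$ into the fixed costs, and write $\Phi(\bx)=\mathbf b^\top\bx+\Psi(\bx)$. On the nonnegative orthant, $\Psi$ is convex and nondecreasing, and $\Psi(t\bx)\le t^{d+1}\Psi(\bx)$ for $t\ge1$. Since the $c_e$ are nondecreasing,
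\begin{equation}\label{eq:psi}
\Psi(\bx)\le\sum\nolimits_r\vartheta_rx_r\qquad\text{whenever }\mathbf 0\le\bx\le\bx^0 .
\end{equation}
For $\bl\in\mathcal B$, let $\bx^{\bl}$ be a best response. Optimality, \eqref{eq:psi}, and the equilibrium condition at $\bx^0$ give
\[
\Phi(\bx^{\bl})-3\le\Phi(\bx^0)\le\sum_r(b_r+\vartheta_r)x_r^0\le\sum_r(b_r+\vartheta_r)x^{\bl}_r.
\]
Hence $\Psi(\bx^{\bl})\le\vartheta+3$. The same bound holds for $\bx^0$.

\emph{Selecting routes.} Let $\delta\in(0,1)$ be fixed later. Let $r_k$ be a route of class $k$ with share at least $1/R$ in $\bx^0$, and start with $\mathcal A:=\{r_k\}_k$. As long as some $\bx^{\bl}$ puts load more than $2\delta$ outside $\mathcal A$, add to $\mathcal A$ all routes with share at least $\delta/R$ in $\bx^{\bl}$. Routes of smaller share carry at most $\delta$ in total. Each round thus increases $\sum_{r\in\mathcal A}\rho_{k(r)}$ by more than $\delta$, so there are at most $R/\delta$ rounds.

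Let $\bar x_r:=\rho_{k(r)}$ for $r\in\mathcal A$, and $\bar x_r:=0$ otherwise. Then $\bar\bx$ is at most $R/\delta$ times the sum of $\bx^0$ and the selected best responses. It is therefore at most $2R^2/\delta^2$ times their average, and
\[
\Psi(\bar\bx)\le K:=(2R^2/\delta^2)^{d+1}(\vartheta+3).
\]

\emph{Freezing classes.} Put $Y_e:=y_e(\bar\bx)$ and $\Gamma_r:=\sum_{e\in E_r}c_e'(Y_e)Y_e$. Comparing monomials gives
\[
\sum_{r\in\mathcal A}\rho_{k(r)}\Gamma_r=\sum_ec_e'(Y_e)Y_e^2\le d(d+1)K.
\]
Let $\Gamma:=d(d+1)K/\delta$. Call a class \emph{frozen} if it has a route $r\in\mathcal A$ with $\Gamma_r>\Gamma$. Frozen classes have total demand at most $\delta$. Restrict each frozen class $k$ to $r_k$, and every other class to its routes in $\mathcal A$. Let $V'\ge V$ be the resulting minimum.

The frozen flows are constant. Absorb them into the arguments of the $c_e$, and give each frozen class one option at the same bus with no resources. All road loads remain at most $Y_e$, and $c_e'$ is nondecreasing. So, up to a constant, $V'$ belongs to an FL system with sensitivity $\Gamma$ and at most $R$ options per class.

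\emph{Cost of the restriction.} Starting from $\bx^{\bl}$, move the load on all forbidden routes of each class $k$ to $r_k$. The total load moved is at most $3\delta$. The equilibrium condition gives $b_{r_k}-b_r\le\vartheta$ for all $r\in\mathcal R_k$. Fixed costs and payments thus increase by at most $3\delta(\vartheta+3)$.

Let $\mathbf u\ge\mathbf 0$ be the added flow. Then $\mathbf u/R\le\bx^0$, so~\eqref{eq:psi} gives $\Psi(\mathbf u)\le3\delta\vartheta R^d$. For $t\in(0,1)$, convexity gives
\[
\Psi(\bx^{\bl}+\mathbf u)\le(1-t)^{-d}\Psi(\bx^{\bl})+t^{-d}\Psi(\mathbf u).
\]
Consequently, on $\mathcal B$,
\[
V'-V\le\big(3\delta+(1-t)^{-d}-1\big)(\vartheta+3)+3\delta\vartheta(R/t)^d.
\]
Choose first $t$ and then $\delta$, with $1/t$ and $1/\delta$ at most $(R(1+\vartheta)/\eps)^{O_d(1)}$, so that the right side is at most $\eps/4$. Then $\Gamma\le(R(1+\vartheta)/\eps)^{O_d(1)}$ as well. Lemma~\ref{lem:compress} with $\mu=0$, applied to $V'$, gives an $(\eps/2)$-approximation of $V$ of the stated length. Lemma~\ref{lem:clear} completes the proof.
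\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roads}-ii)]
Take the systems of Appendix~\ref{app:lower} with $\Gamma=1$, $\mu=0$, $Q=2$, and $D=\lfloor c_0\tau\rfloor$. Make each class an origin, and give all classes one destination. Each site is a road into the destination, with a charging station. Each private resource is a road from its origin to its site or, at the ends of a chain, a road with a station that leads to the destination. The fixed costs are nonnegative and become free-flow costs. All road costs are affine, and every delay is at most $\Gamma=1$. Theorem~\ref{thm:lower} gives the bound $2^D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roads}-iii)]
Let $n:=\lfloor(N-2)/2\rfloor$. By greedy selection and Hoeffding's inequality, there is a code $\mathcal C\subset\{0,1\}^n$ with pairwise Hamming distances at least $n/4$ and $|\mathcal C|\ge e^{n/8}$. Fix $f:\mathcal C\to\{0,1\}$.

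For $k,j\in\{1,\dots,n\}$ and $\sigma\in\{0,1\}$, there is a road $(k,j,\sigma)$ with cost $c(y)=y$. There are $2n$ OD pairs, each with demand $\rho:=1/(2n)$.
\begin{itemize}[leftmargin=*]
\item Pair $j$ of the first kind has a route for each $\sigma$. It uses the roads $(k,j,\sigma)$ for all $k$ and charges at bus $(j,\sigma)$.
\item Pair $k$ of the second kind has a route for each $a'\in\mathcal C$. It uses the roads $(k,j,1-a'_j)$ for all $j$ and charges at bus $o_{f(a')}$.
\end{itemize}
Connector roads of zero cost turn these sets into paths. Each route uses $n$ congestible roads, each with load at most $1/n$, so the delay bound is $1$.

For $a\in\mathcal C$, let $\bl^a$ equal $1$ at the buses $(j,1-a_j)$ and $0$ elsewhere. Let $u_j$ be the share of pair $j$ of the first kind that pays $1$. Let $v_{kj}$ be the share of pair $k$ of the second kind on routes with $a'_j\ne a_j$. The two roads $(k,j,\cdot)$ carry $\rho(1\pm(v_{kj}-u_j))$, so
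\[
\Phi+\bl^{a\top}\bs=\frac14+\frac1{4n^2}\sum_{k,j}(v_{kj}-u_j)^2+\frac1{2n}\sum_ju_j .
\]
The minimum is $1/4$. If $\bx$ satisfies~\eqref{eq:pin}, the average of the $v_{kj}$ is therefore at most $\sqrt{8\eps}+4\eps<0.1$. By the distance of the code, less than $40\%$ of the demand of the second kind uses routes $a'\ne a$. Thus bus $o_{f(a)}$ has load more than $0.3$, and the other output bus has load less than $0.2$. So $\hat\bs$ reveals $f(a)$, and the bid needs at least $|\mathcal C|$ bits.
\end{proof}

\section{Proofs in Section~\ref{sec:dc}}
\begin{proof}[Proof of Corollary~\ref{cor:dc}]
Since $\eps\le\mu^2\le\mu$, condition~\eqref{eq:regime} holds and $\tau=\Theta(\sqrt\kappa\log(1/\eps))$. The displayed bounds of Corollary~\ref{cor:law}, with $\bar R=R$, then take the stated form. It remains to show that each system of Appendix~\ref{app:lower} has the value function of a game satisfying~\eqref{eq:dc}.

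Because $\Gamma\le1$, each site has cost $\alpha y/\rho$. Choose an integer $p\ge2\alpha/\nu$. Replace each class by $p$ identical companies with workload $\rho/p$ and $\omega_k:=(p\nu-\alpha)/\rho$. Each site becomes a datacenter with $\alpha_j:=\alpha/\rho$. Each entry or exit option becomes a separate datacenter with $\alpha_j:=\alpha/((p+1)\rho)$. Set $\eta_{kj}:=1-b_r$ for the corresponding option $r$, which adds the constant $-1$ to $\Phi$.

By convexity and symmetry, the minimum defining $J$ is attained when the companies of a class act identically. For an option at a site, the private terms then sum to $(\alpha_j+\omega_k)x_r^2/(2p)=\nu x_r^2/(2\rho)$. For an entry or exit option, the private terms and the queueing term $\alpha_jx_r^2/2$ together also equal $\nu x_r^2/(2\rho)$. So $J$ is unchanged up to a constant. Finally, $\alpha_j\bar y_j\le2\alpha$ and $\mu\le\nu/2\le(\alpha_j+\omega_k)\rho/p\le\nu$, which gives~\eqref{eq:dc}.
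\end{proof}

\end{document}
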